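# An Online Lifted Newton's Method for Time-varying Nonlinear and Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lupien and Lesage-Landry bound the dynamic regret and constraint violation of an online Newton's method by $O(V_T+1)$, where $V_T$ is the path length of the optima. Their constraints must be linear equalities. We prove this bound for time-varying nonconvex equality and inequality constraints. No constraint qualification is needed: multipliers and active sets may jump between rounds, and Karush–Kuhn–Tucker (KKT) multipliers need not exist. Our Online Lifted Newton's Method (OLN-M) evaluates derivatives once per round and solves only convex subproblems. If the optimum moves by a small distance $v$ per round, the normalized regret and violation per round are at most $v+\sqrt{5/(3\rho)}\,v^{3/2}+O(v^2/\rho)$, where $\rho$ is a curvature-to-smoothness ratio. We show that no deterministic method with the same feedback can improve either of the first two terms, including their constants, uniformly in the dimension.

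## I. Introduction

An online optimization algorithm commits to each decision before seeing the problem on which it will be evaluated [1]. When the feasible set moves, two quantities measure its performance. Dynamic regret compares its losses with those of the round optima. Constraint violation accumulates its infeasibility.

For convex constraints, first-order methods control both regret and violation, generally with bounds that grow with the horizon [2]–[4]. Lupien and Lesage-Landry [5] remove this growth for linear equalities. Their method, OPEN-M, tracks the optimum with one Newton step per round and has $O(V_T+1)$ bounds on both metrics. They leave time-varying inequalities open. A later interior-point method [6] admits fixed convex inequalities alongside the moving equalities. Regret bounds in terms of higher powers of the increments of the optima are known when the feasible set does not move [7], [8].

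Nonconvex moving constraints have mostly been studied through the tracking of KKT pairs. These analyses assume strong regularity [9], [10], linearly independent active gradients [11], or a Lipschitz primal-dual trajectory [12]. The path-following method of [13] allows non-unique multipliers, but needs constraint qualifications and smooth dependence on time. A bound on the motion of the optimum implies none of these conditions.

The order $V_T$ in [5] cannot be lowered. For the scalar constraint $x=b_t$, moving $b_t$ away from the decision forces a violation of at least $V_T$. We therefore strengthen the theorem in its scope and in its constants.

- Theorem 1 gives $O(V_T+1)$ bounds for nonlinear equalities and inequalities under a second-order condition, with no constraint qualification. Only the motion of the primal optimum is restricted. To our knowledge, this is the first such bound.
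- The coefficient of $V_T$ is one, up to a term of higher order in the increments. For linear equalities, we also allow more drift than [5].
- Theorem 2 shows that the exponent $3/2$ of the higher-order term is optimal for general constraints. Its constant is optimal as the drift tends to zero and the dimension grows.

## II. Background

As in [5], [14], we aim for an update that contracts toward the current optimum fast enough to offset its drift. The contraction must be uniform over all problems the adversary may choose.

Fast offline methods for degenerate problems exist. Stabilized sequential quadratic programming needs no constraint qualification [15], [16], but starts near a primal-dual solution. Online, the previous multiplier may say nothing about the next one. The closest primal method is Anitescu's [17], which keeps quadratic models of the constraints. It converges with order $3/2$ under quadratic growth and the Mangasarian–Fromovitz qualification, and its subproblems are nonconvex. For convex problems, higher-order constraint models are studied in [18].

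We apply Shor's relaxation [19] to such models; see [20], [21] for its local behavior on quadratic programs. Our addition is a convex correction that absorbs the Taylor error without knowledge of the distance to the optimum or of any multiplier.

### A. Problem definition

The problem at round $t=0,1,\dots,T$ is

$$
\min_{x\in\mathbb R^n} f_t(x)\quad\text{s.t.}\quad A_tx=b_t,\qquad g_{t,i}(x)\le0,\quad i=1,\dots,m. \tag{1}
$$

All functions are twice continuously differentiable, and $A_t$ may have any rank. A nonlinear equality is written as two inequalities. We set $g_{t,0}=f_t$. The setting of [5] is $m=0$.

Norms are Euclidean or spectral, and $\mathcal N$ denotes the null space. Let $x_t^*$ be the round optimum, and define

$$
\mathrm{vio}_t(x)=\|A_tx-b_t\|+\Big(\sum_{i=1}^m[g_{t,i}(x)]_+^2\Big)^{1/2},
$$

$$
R_{\rm d}(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^*)\big],\qquad \mathrm{Vio}(T)=\sum_{t=1}^T\mathrm{vio}_t(x_t).
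$$

We write $r_t=\|x_t-x_t^*\|$ and $v_t=\|x_{t+1}^*-x_t^*\|$, and set

$$
\bar v=\max_t v_t,\qquad V_{T,p}=\sum_{t=0}^{T-1}v_t^p,\qquad V_T=V_{T,1}.
$$

After playing $x_t$, the algorithm receives $A_t$, $b_t$, and the value, gradient and Hessian of each $g_{t,i}$ at $x_t$. It also knows the smoothness bounds $L_{t,1},\dots,L_{t,m}$ of Assumption 2 below. We drop the index $t$ when discussing a single round.

### B. Preliminaries

The quadratic models at the played point $x$ are

$$
q_i(d)=g_i(x)+\nabla g_i(x)^\top d+\tfrac12d^\top\nabla^2g_i(x)d,\qquad i=0,\dots,m.
$$

Fix a parameter $\kappa>0$. We replace $dd^\top$ by a symmetric matrix $Y$, with $z=(d,Y)$ in the compact convex set

$$
\Omega=\big\{(d,Y):\ A(x+d)=b,\ \ AY=(b-Ax)d^\top,\ \ Y\succeq dd^\top,\ \ \operatorname{tr}Y\le\kappa^2\big\}.
$$

On $\Omega$, the matrix $\Sigma=Y-dd^\top$ satisfies $\Sigma\succeq0$ and $A\Sigma=0$. The lifted models are

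$$
\begin{aligned}
Q_0(z)&=q_0(d)+\tfrac12\langle\nabla^2f(x),\Sigma\rangle,\\
Q_i(z)&=q_i(d)+\tfrac12\langle\nabla^2g_i(x),\Sigma\rangle-\tfrac12\kappa L_i\operatorname{tr}\Sigma,\qquad i\ge1.
\end{aligned}\tag{2}
$$

As functions of $(d,Y)$, $Q_0$ is affine and $Q_i$ is an affine function plus $\frac12\kappa L_i\|d\|^2$. All of them are therefore convex.

**Definition 1 (OLN update).** If some point of $\Omega$ satisfies $Q_i\le0$ for all $i\ge1$, let $(d,Y)$ minimize $Q_0$ over all such points. Otherwise, let it minimize $\max_{i\ge1}Q_i$ over $\Omega$. The next decision is $x+d$.

### C. Assumptions

The following conditions are imposed at every round. The positive constants $\beta,\rho,l,a$ do not depend on $t$.

**Assumption 1.** There are weights $\lambda_{t,0},\dots,\lambda_{t,m}\ge0$ summing to one, with $\lambda_{t,i}g_{t,i}(x_t^*)=0$ for $i\ge1$, and a number $h_t>0$, such that $\Lambda_t=\sum_{i=0}^m\lambda_{t,i}g_{t,i}$ satisfies

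$$
\nabla\Lambda_t(x_t^*)^\top w=0,\qquad w^\top\nabla^2\Lambda_t(x_t^*)w\ge h_t\|w\|^2\qquad\text{for all }w\in\mathcal N(A_t).
$$

**Assumption 2.** For $\|y-x_t^*\|\le\beta$ and $i=0,\dots,m$,

$$
\|\nabla^2g_{t,i}(y)-\nabla^2g_{t,i}(x_t^*)\|\le L_{t,i}\|y-x_t^*\|.
$$

Moreover, $\rho\sum_{i=0}^m\lambda_{t,i}L_{t,i}\le h_t$.

**Assumption 3.** For $\|y-x_t^*\|\le\beta$,

$$
|f_t(y)-f_t(x_t^*)|\le l\|y-x_t^*\|,\qquad \mathrm{vio}_t(y)\le a\|y-x_t^*\|.
$$

The weights are unknown to the algorithm and unrelated across rounds. The value $\lambda_{t,0}=0$ is allowed. For example, if $\|u\|=1$, the constraints $\|y\pm u\|^2\le1$ satisfy Assumptions 1 and 2 with weights $(0,\frac12,\frac12)$, although KKT multipliers usually do not exist for them. Section III-B derives Assumptions 1 and 2 from the standard strong second-order condition.

For $m=0$ and $\rho=h/L$, these are the assumptions of [5], except that curvature is measured on $\mathcal N(A_t)$. In [5], the hypothesis is $\|\nabla^2f_t(x_t^*)^{-1}\|\le1/h$, and Lemma 2 there transfers it to the null space. The transfer is valid for positive definite Hessians. For indefinite Hessians, the null-space condition has to be assumed.

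**Remark 1.** To see why, minimize $y_1y_2+\epsilon k(y_1)$ subject to $y_2=0$ at every round, where $k(0)=0$ and $k'(s)=s^3(s-3)(s-4)$. The unique optimum is the origin, where the Hessian has eigenvalues $\pm1$. With $\beta=4$, $x_0=(4,0)$ and small $\epsilon>0$, the local hypotheses stated in [5] hold. The Newton step at $x_0$ is zero, so the regret is $\frac{256}{15}\epsilon T$ although $V_T=0$.

### D. Lifted model identities

For the rest of Section II, Assumptions 1 and 2 hold and $r=\|x-x^*\|\le\gamma$, where

$$
0<\gamma\le\beta,\qquad \gamma\le\kappa\le\rho-\gamma. \tag{3}
$$

Let $e=x^*-x$ and $z^*=(e,ee^\top)$. Then $z^*\in\Omega$, so the update is well defined, and $Q_i(z^*)=q_i(e)$ for all $i$. For $z=(d,Y)\in\Omega$, the error of the corresponding decision is

$$
w=d-e=(x+d)-x^*\in\mathcal N(A).
$$

**Lemma 1.** For $i=0,\dots,m$,

$$
\|\nabla q_i(e)-\nabla g_i(x^*)\|\le\tfrac32L_ir^2,\qquad |q_i(e)-g_i(x^*)|\le\tfrac56L_ir^3.
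$$

*Proof.* Let $E(s)=\nabla^2g_i(x+se)-\nabla^2g_i(x)$ for $s\in[0,1]$. Comparing both Hessians with the one at $x^*$ gives $\|E(s)\|\le(2-s)L_ir$. The two Taylor remainders are $\int_0^1E(s)e\,ds$ and $\int_0^1(1-s)e^\top E(s)e\,ds$. The claims follow from $\int_0^1(2-s)\,ds=\frac32$ and $\int_0^1(1-s)(2-s)\,ds=\frac56$. ∎

The point $z^*$ may violate the lifted constraints. The next lemma shows that, from any point with a large error, a short move toward $z^*$ is nevertheless harmless.

**Lemma 2.** Let $z\in\Omega$ and $\tau\in(0,1)$ satisfy $(1-\tau)\kappa\|w\|^2\ge\frac53r^3$. Then $z_\tau=(1-\tau)z+\tau z^*$ belongs to $\Omega$, and

$$
Q_0(z_\tau)=(1-\tau)Q_0(z)+\tau q_0(e),\qquad Q_i(z_\tau)\le(1-\tau)Q_i(z)\quad(i\ge1).
$$

*Proof.* The set $\Omega$ is convex and $Q_0$ is affine. For $i\ge1$, the only non-affine term of $Q_i$ is $\frac12\kappa L_i\|d\|^2$, so

$$
Q_i(z_\tau)=(1-\tau)Q_i(z)+\tau\Big[q_i(e)-\tfrac12(1-\tau)\kappa L_i\|w\|^2\Big].
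$$

Lemma 1 and $g_i(x^*)\le0$ give $q_i(e)\le\frac56L_ir^3$. The bracket is therefore nonpositive. ∎

**Lemma 3.** Let $\varepsilon\ge0$. Suppose $z\in\Omega$ satisfies $Q_0(z)\le q_0(e)+\varepsilon$ and $Q_i(z)\le\varepsilon$ for $i\ge1$. Then

$$
\|w\|\le\sqrt{\frac{5r^3}{3(\rho-\gamma)}}+\frac{3r^2}{\rho-\gamma}+2\sqrt{\frac\varepsilon h}. \tag{4}
$$

The first term can be omitted if $L_1=\dots=L_m=0$.

*Proof.* Put

$$
L=\sum_{i\ge0}\lambda_iL_i,\quad L'=\sum_{i\ge1}\lambda_iL_i,\quad q=\sum_{i\ge0}\lambda_iq_i,\quad H=\nabla^2\Lambda(x),\quad h'=h-Lr.
$$

Since $\rho L\le h$ and $r\le\gamma\le\rho/2$,

$$
h'\ge(\rho-\gamma)L\ge\kappa L',\qquad h'\ge h/2. \tag{5}
$$

Assumptions 1 and 2 give $u^\top Hu\ge h'\|u\|^2$ for $u\in\mathcal N(A)$. The range of $\Sigma\succeq0$ lies in $\mathcal N(A)$, so $\langle H,\Sigma\rangle\ge\kappa L'\operatorname{tr}\Sigma$. Hence

$$
\sum_{i\ge0}\lambda_iQ_i(z)\ge q(d)=q(e)+\nabla q(e)^\top w+\tfrac12w^\top Hw.
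$$

By hypothesis, the left side is at most $\lambda_0q_0(e)+\varepsilon$. Lemma 1, complementarity and stationarity give

$$
q(e)\ge\lambda_0q_0(e)-\tfrac56L'r^3,\qquad \nabla q(e)^\top w\ge-\tfrac32Lr^2\|w\|.
$$

Combining these inequalities yields

$$
\|w\|^2\le\frac{3Lr^2}{h'}\|w\|+\frac{5L'r^3}{3h'}+\frac{2\varepsilon}{h'}.
$$

For nonnegative numbers, $s^2\le c_1s+c_2+c_3$ implies $s\le c_1+\sqrt{c_2}+\sqrt{c_3}$. Applying this and (5) proves (4). The last claim is the case $L'=0$. ∎

### E. Lifted Newton update

We distinguish three cases. Case (b) includes all linear and quadratic constraints.

| Case | $p$ | $C$ | $\omega$ |
|---|---|---|---|
| (a) general constraints | $3/2$ | $\sqrt{\frac5{3\kappa}}+\frac{3\sqrt\gamma}{\kappa}$ | $C\sqrt\gamma$ |
| (b) $L_i=0$ for all $i\ge1$ | $2$ | $\frac3{\rho-\gamma}$ | $C\gamma$ |
| (c) $m=0$ | $2$ | $\frac3{2(\rho-\gamma)}$ | $\min\{C\gamma,\frac{2\kappa+\gamma}{2\rho}\}$ |

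**Lemma 4 (Uniform contraction).** In each case, the OLN update satisfies

$$
\|x+d-x^*\|\le\min\{Cr^p,\ \omega r\}.
$$

*Proof.* Let $z$ be the point selected by the update. Since $r\le\gamma$, in cases (a) and (b) it suffices to prove $\|w\|\le Cr^p$.

(a) If $\kappa\|w\|^2\le\frac53r^3$, we are done. Otherwise, Lemma 2 applies for some small $\tau>0$. If the second branch of Definition 1 had been used, then $\max_{i\ge1}Q_i(z)$ would be positive and $z_\tau$ would strictly reduce it, a contradiction. Thus the first branch was used, and both $z$ and $z_\tau$ satisfy the lifted constraints. Optimality gives $Q_0(z)\le Q_0(z_\tau)$, that is, $Q_0(z)\le q_0(e)$. Now apply Lemma 3 with $\varepsilon=0$ and use $\kappa\le\rho-\gamma$.

(b) By Lemma 1, $Q_i(z^*)=g_i(x^*)\le0$ for $i\ge1$. Hence the first branch is used and $Q_0(z)\le q_0(e)$. Apply Lemma 3 with $\varepsilon=0$ and without its first term.

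(c) Let $H=\nabla^2f(x)$ and $H^*=\nabla^2f(x^*)$. By (5), $H$ is positive definite on $\mathcal N(A)$. Thus $Q_0(d,Y)\ge q_0(d)$ on $\Omega$, with equality when $Y=dd^\top$. It follows that $d$ minimizes $q_0$ over the convex set $\{d':A(x+d')=b,\ \|d'\|\le\kappa\}$. This set contains $e$, so

$$
w^\top\big(\nabla f(x)+Hd\big)\le0.
$$

By Assumption 2, $\nabla f(x)=\nabla f(x^*)-H^*e+\xi$ with $\|\xi\|\le L_0r^2/2$. Substituting and using $w^\top\nabla f(x^*)=0$ gives

$$
h\|w\|^2\le w^\top H^*w\le-w^\top\big(\xi+(H-H^*)d\big)\le L_0r\big(\tfrac r2+\|d\|\big)\|w\|.
$$

Therefore $\rho\|w\|\le r(r/2+\|d\|)$. The bound $\|d\|\le r+\|w\|$ now gives $\|w\|\le Cr^2$. The bound $\|d\|\le\kappa$ gives $\|w\|\le(2\kappa+\gamma)r/(2\rho)$. ∎

## III. Online Lifted Newton's Method

### A. Regret and constraint violation

OLN-M applies one update per round and stores only the current decision.

> **Algorithm 1 (OLN-M).** Parameter: $\kappa$. Initial decision: $x_0$.
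>
> For $t=0,1,\dots,T$:
> 1. Play $x_t$.
> 2. Receive $A_t$, $b_t$ and the second-order data at $x_t$.
> 3. Form the models (2) and compute $(d_t,Y_t)$ by Definition 1.
> 4. Set $x_{t+1}=x_t+d_t$.

**Theorem 1.** Suppose Assumptions 1–3 and (3) hold. Take $p,C,\omega$ from a case of Lemma 4 that applies at every round, and suppose that

1. $r_0\le\gamma$;
2. $\omega<1$ and $\bar v\le(1-\omega)\gamma$.

Then OLN-M satisfies both

$$
\max\Big\{\frac{R_{\rm d}(T)}l,\frac{\mathrm{Vio}(T)}a\Big\}\le\frac{V_T+\omega(r_0-r_T)}{1-\omega} \tag{6}
$$

and

$$
\max\Big\{\frac{R_{\rm d}(T)}l,\frac{\mathrm{Vio}(T)}a\Big\}\le V_T+\frac{C}{(1-\omega)^p}\big(V_{T,p}+r_0^p\big). \tag{7}
$$

*Proof.* If $r_t\le\gamma$, Lemma 4 and the triangle inequality give

$$
r_{t+1}\le v_t+\min\{Cr_t^p,\omega r_t\}\le(1-\omega)\gamma+\omega\gamma=\gamma. \tag{8}
$$

By induction, (8) holds at every round. By Assumption 3, it suffices to bound $S=\sum_{t=1}^Tr_t$. Summing (8) gives $S\le V_T+\omega(S+r_0-r_T)$, which proves (6).

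For (7), let $S_p=\sum_{t=0}^{T-1}r_t^p$. Convexity of $s\mapsto s^p$ gives

$$
r_{t+1}^p\le\Big(\omega r_t+(1-\omega)\frac{v_t}{1-\omega}\Big)^p\le\omega r_t^p+(1-\omega)^{1-p}v_t^p.
$$

Summing, we get $S_p\le r_0^p+\omega S_p+(1-\omega)^{1-p}V_{T,p}$. Hence $S_p\le(1-\omega)^{-p}(V_{T,p}+r_0^p)$. Finally, (8) gives $S\le V_T+CS_p$. ∎

For example, take $\gamma=\min\{\beta,\rho/16\}$ and $\kappa=15\gamma$. Then $\omega=8/15$ for general constraints. Whenever $r_0\le\gamma$ and $\bar v\le7\gamma/15$,

$$
R_{\rm d}(T)\le\tfrac l7(15V_T+8\gamma),\qquad \mathrm{Vio}(T)\le\tfrac a7(15V_T+8\gamma).
$$

**Remark 2 (Comparison with OPEN-M).** The main theorem of [5] states (6) for $m=0$, with $\gamma=\min\{\beta,h/(2L)\}$ and $\omega=2L\gamma/h$. Case (c) with $\kappa=\gamma$ gives $\omega\le3L\gamma/(2h)$ throughout that range, so it allows more drift and has a smaller constant. At $\gamma=h/(2L)$, the constant of [5] is infinite and no drift is allowed. Ours is $4$, with drift up to $h/(8L)$.

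**Remark 3 (Projection does not suffice).** Minimize $y^2$ subject to $y(y-\xi)=0$ at every round, starting from $x_0=\xi\ne0$. Our assumptions hold with $\lambda_0=1$ and any $\rho$. The starting point is feasible, and the linearized constraint permits only the zero step. Projection followed by a Newton step thus has regret $\xi^2T$, although $V_T=0$.

**Remark 4 (Inexact updates).** The lifted constraints may have no strictly feasible point, but exact solutions are unnecessary. Fix $\tau\in(0,1)$ and $\varepsilon>0$, and set

$$
M=1+\frac{2\kappa\|\nabla f(x)\|+\kappa^2\|\nabla^2f(x)\|}{\varepsilon},\qquad \Phi=Q_0+M\max\{0,Q_1,\dots,Q_m\}.
$$

Let $z\in\Omega$ minimize the convex function $\Phi$ to within $\tau\varepsilon$. If Lemma 2 applies to $z$ and $\tau$, then

$$
\Phi(z)-\tau\varepsilon\le\Phi(z_\tau)\le(1-\tau)\Phi(z)+\tau q_0(e),
$$

so $\Phi(z)\le q_0(e)+\varepsilon$. Since $Q_0$ varies by at most $(M-1)\varepsilon$ on $\Omega$, the hypotheses of Lemma 3 follow. Thus, whether or not Lemma 2 applies,

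$$
\|w\|\le(1-\tau)^{-1/2}Cr^{3/2}+2\sqrt{\varepsilon/h},
$$

with $C$ from case (a). Theorem 1 then holds with $C$ and $\omega$ multiplied by $(1-\tau)^{-1/2}$, and with $v_t$ replaced by $v_t+2\sqrt{\varepsilon_t/h_t}$. If $\inf_th_t>0$, the choice $\varepsilon_t=\varepsilon_0(t+1)^{-3}$ with small $\varepsilon_0$ preserves the $O(V_T+1)$ bounds.

### B. Standard second-order conditions

The usual conditions ask for curvature only along the active constraints. The classical exponential transformation [22] converts them into ours.

**Corollary 1.** Let $h,\sigma,U,G,B,L>0$ satisfy $\sigma G\beta\le1$. Suppose that, at every round, Assumption 3 holds and:

1. $x^*$ has KKT multipliers $\mu_i\ge0$ for the inequalities, with $\sum_i\mu_i\le U$, such that
$$
\nabla^2f(x^*)+\sum_{i=1}^m\mu_i\big(\nabla^2g_i(x^*)+\sigma\nabla g_i(x^*)\nabla g_i(x^*)^\top\big)\succeq hI\quad\text{on }\mathcal N(A); \tag{9}
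$$
2. on the ball of radius $\beta$ about $x^*$, all Hessians are $L$-Lipschitz, and $\|\nabla g_i\|\le G$ and $\|\nabla^2g_i\|\le B$ for $i\ge1$.

Run OLN-M on the constraints $\hat g_i=(\exp(\sigma g_i)-1)/\sigma$, using the smoothness bound $\hat L=3(L+3\sigma GB+\sigma^2G^3)$. Then Theorem 1 holds for the original regret and violation, with $\rho=h/(L+U\hat L)$.

*Proof.* The feasible set is unchanged. We have $\nabla\hat g_i=\exp(\sigma g_i)\nabla g_i$ and $\nabla^2\hat g_i=\exp(\sigma g_i)K_i$, where $K_i=\nabla^2g_i+\sigma\nabla g_i\nabla g_i^\top$. Since $g_i(x^*)=0$ whenever $\mu_i>0$, Assumption 1 holds with weights $(1,\mu)/(1+\sum_i\mu_i)$ and curvature $h/(1+\sum_i\mu_i)$.

On the ball, $\sigma g_i\le\sigma G\beta\le1$. Hence $\exp(\sigma g_i)$ is at most $3$ and is $3\sigma G$-Lipschitz. Also, $K_i$ has norm at most $B+\sigma G^2$ and is $(L+2\sigma GB)$-Lipschitz. Their product is $\hat L$-Lipschitz, which gives Assumption 2.

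The proof of Theorem 1 bounds $\sum_tr_t$ using only these two assumptions. Assumption 3 for the original functions completes the argument. ∎

By Finsler's lemma, the strong second-order sufficient condition at a single multiplier implies (9) for some $\sigma$ and $h$. Here, for an equality written as two inequalities, both multipliers are taken positive. The corollary asks that the constants be uniform in time. It needs neither strict complementarity nor independence of the constraint gradients.

## IV. Worst-case Example

We now construct instances on which (7) is sharp. The argument uses a resisting oracle in the sense of [23].

**Theorem 2.** Let $n\ge2$, $\beta,\rho,l,a>0$ and $0<v\le\rho/2$. Consider any deterministic algorithm with the feedback of Section II-A, any $x_0$ and any $T$. There is a sequence of problems satisfying Assumptions 1–3, with $r_0\le2v$ and $v_t=v$ for all $t$, on which

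$$
\min\Big\{\frac{R_{\rm d}(T)}l,\frac{\mathrm{Vio}(T)}a\Big\}\ge T\Big(v+\sqrt{\frac{5(n-1)}{3n\rho}}\;v^{3/2}-\frac{2v^2}\rho\Big). \tag{10}
$$

*Proof.* **A hidden perturbation.** Fix $\zeta\in(0,1)$. Let $k$ be the continuous function that equals $1$ for $s\le0$, equals $1+s$ on $[0,1-\zeta]$, is affine on $[1-\zeta,1]$, and vanishes for $s\ge1$. Then $|k(s)-1|\le|s|$ for all $s$. Define

$$
P(s)=\int_s^1(s'-s)k(s')\,ds',\qquad \theta=P(0),\qquad \delta^2=\frac{2\theta(n-1)v^3}{n\rho}.
$$

We have $P''=k$, and $P=0$ on $[1,\infty)$. Moreover, $0<\theta\le5/6$, and $\theta\to5/6$ as $\zeta\to0$. In particular, $0<\delta<v$.

**One round.** Suppose the played point $x$ and a center $\bar x$ satisfy $\bar x=x+Du$, with $\|u\|=1$ and $D\ge v$. Choose unit vectors $s_1,\dots,s_n$ forming a regular simplex in $u^\perp$. Thus $\sum_is_i=0$ and $s_i^\top s_j=-1/(n-1)$ for $i\ne j$. Put

$$
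y_j=\bar x+\delta s_j,\qquad \pi(y)=u^\top(\bar x-y),\qquad \psi(y)=v^3P\big(\pi(y)/v\big).
$$

For a small $\eta>0$, instance $j\in\{1,\dots,n\}$ has $A=0$, $b=0$ and

$$
\begin{aligned}
f(y)&=(1-\zeta)l\,\pi(y)+\tfrac\eta2\|y-\bar x\|^2,\\
g_i(y)&=\eta\Big[\rho\delta\big(\delta-s_i^\top(y-\bar x)\big)-\theta v^3+\epsilon_{ij}\psi(y)\Big],\qquad i=1,\dots,n,\\
g_{n+1}(y)&=-g_{n+2}(y)=(1-\zeta)a\,\pi(y),
\end{aligned}
$$

where $\epsilon_{jj}=1$ and $\epsilon_{ij}=-1$ for $i\ne j$. These instances have four properties.

*The optimum is $y_j$.* By the choice of $\delta$, every constraint vanishes at $y_j$. Any feasible $y$ has $\pi(y)=0$, and hence $\psi(y)=\theta v^3$. The constraint $g_j(y)\le0$ then reads $s_j^\top(y-\bar x)\ge\delta$. On this set, $f=\frac\eta2\|y-\bar x\|^2$ is uniquely minimized at $y_j$.

*The assumptions hold.* Since $\nabla^2\psi(y)=v\,k(\pi(y)/v)\,uu^\top$, we have

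$$
\|\nabla^2\psi(y)-\nabla^2\psi(y_j)\|\le|\pi(y)|\le\|y-y_j\|.
$$

We may thus take $L_1=\dots=L_n=\eta$ and all other $L_i=0$.

The gradient of $f+g_j/\rho$ at $y_j$ is parallel to $u$. Adding a nonnegative multiple of $g_{n+1}$ or $g_{n+2}$ cancels it. The Hessian of this combination at $y_j$ is $\eta I+(\eta v/\rho)uu^\top\succeq\eta I$, and its weighted smoothness constant is $\eta/\rho$. Normalizing the weights gives Assumptions 1 and 2.

On the ball of radius $\beta$ about $y_j$, the terms multiplied by $\eta$ have Lipschitz constants bounded in terms of $n,\rho,v,\beta$. Assumption 3 therefore holds for a sufficiently small $\eta$ that does not depend on $j$ or on the round.

*The feedback does not depend on $j$.* Since $\pi(x)=D\ge v$, the value, gradient and Hessian of $\psi$ all vanish at $x$.

*Both costs are proportional to $D$.* Since $D\ge\delta$,

$$
f(x)-f(y_j)\ge(1-\zeta)lD,\qquad \mathrm{vio}(x)\ge(1-\zeta)aD. \tag{11}
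$$

**The sequence.** At round $0$, choose any center at distance $v$ from $x_0$. Every candidate $y_j$ is then within $2v$ of $x_0$.

Suppose round $t$ has center $\bar x_t$. The next decision $x_{t+1}$ does not depend on that round's index $j$. Because the simplex vectors sum to zero, we can fix $j$ so that $s_j^\top(x_{t+1}-\bar x_t)\le0$. Then $x_t^*=y_j$ satisfies $\|x_t^*-x_{t+1}\|\ge\delta$. Set

$$
u_{t+1}=\frac{x_t^*-x_{t+1}}{\|x_t^*-x_{t+1}\|},\qquad \bar x_{t+1}=x_t^*+\sqrt{v^2-\delta^2}\;u_{t+1}.
$$

Every candidate of round $t+1$ is at distance exactly $v$ from $x_t^*$. Also, $\bar x_{t+1}=x_{t+1}+D_{t+1}u_{t+1}$ with

$$
D_{t+1}\ge\delta+\sqrt{v^2-\delta^2}\ge v+\delta-\delta^2/v\ge v.
$$

The construction can therefore continue. The index of round $T$ is arbitrary.

By (11) and $\delta^2/v\le5v^2/(3\rho)$, the left side of (10) is at least

$$
(1-\zeta)\,T\Big(v+\delta-\frac{5v^2}{3\rho}\Big).
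$$

As $\zeta\to0$, this tends to the right side of (10) plus $Tv^2/(3\rho)$. A sufficiently small $\zeta$ completes the proof. ∎

To compare the two theorems, let $v\le\min\{\beta/2,\rho/40\}$, $\gamma=2v$ and $\kappa=\rho-2v$. Case (a) gives

$$
\omega\le\tfrac12,\qquad \omega=O\big(\sqrt{v/\rho}\big),\qquad C=\sqrt{\tfrac5{3\rho}}\Big(1+O\big(\sqrt{v/\rho}\big)\Big).
$$

For $r_0\le2v$ and $\bar v\le v$, the right side of (7) is then at most

$$
T\Big(v+\sqrt{\frac5{3\rho}}\;v^{3/2}+O\Big(\frac{v^2}\rho\Big)\Big)+O(v),
$$

with absolute implied constants. The first term matches (10) exactly, and the second matches it up to the factor $\sqrt{1-1/n}$. In particular, the exponent $p=2$ of cases (b) and (c) is unattainable for general constraints.

**Remark 5 (The drift must be $O(\rho)$).** Let $\phi(y)=1-[1-s^2]_+^3$ with $s=\|y\|/(3\rho)$, and take $f_t=g_{t,1}=\phi(\cdot-x_t^*)$. Put $h=2/(3\rho^2)$. Then $\|\nabla^2\phi(y)-hI\|$ equals $h(6s^2-5s^4)$ for $s\le1$ and $h$ for $s\ge1$. Both are at most $3hs=h\|y\|/\rho$, so Assumptions 1–3 hold with $l=a=2/\rho$.

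Let $n>T$ and $x_0=x_0^*=0$. Answer a deterministic algorithm with the data of the constant function $1$ in rounds $1,\dots,T$. These answers are consistent with $x_t^*=3\rho u$ for all $t\ge1$, where $u$ is a unit vector orthogonal to $x_1,\dots,x_T$. Then $R_{\rm d}(T)=\mathrm{Vio}(T)=T$ while $V_T=3\rho$. Hence no dimension-free $O(V_T+1)$ bound can allow $\bar v=3\rho$. For comparison, Theorem 1 allows $\bar v=\rho/35$ when $\beta\ge\rho/16$.

## V. Conclusion

OLN-M extends the $O(V_T+1)$ guarantees of [5] from linear equalities to time-varying nonconvex equalities and inequalities. It needs no constraint qualification and no control on the motion of the multipliers. For small drift and high dimension, its first two terms are optimal among deterministic methods that evaluate derivatives at the played point.

The method requires a radius parameter, smoothness bounds for non-quadratic constraints, and a semidefinite subproblem in place of a linear system. We have not evaluated it numerically. Whether cheaper subproblems can achieve the same uniform bounds, and whether randomization can improve the second term, remain open.
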